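# The Growth-Subderivative Formula for the $p$-Dirichlet Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, the modulus of uniform quadratic growth can be smaller than the infimum of the strict second subderivative over unit directions. The known example is built coordinate by coordinate in $\ell^2$, whereas equality holds for the Dirichlet energy on $L^2(\Omega)$ thanks to a compact embedding. What happens for the $p$-Dirichlet energy? For a smooth bounded domain $\Omega\subset\mathbb R^d$ and $1<p<\infty$, we prove that equality holds on the whole subgradient graph if and only if $2d/(d+2)\le p\le2$. In that range, the modulus at a nonzero state is the lowest eigenvalue of the linearized $p$-Laplacian. Outside it, the modulus vanishes identically, and the points where equality fails form a nonempty meager set, which is dense when $d\ge2$. For $p>2$, the two sides equal $0$ and $p-1$ at the positive solution of $-\Delta_pU=U$. Compactness of sublevel sets is thus neither necessary nor sufficient for equality.

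**Keywords.** Uniform quadratic growth; strict second subderivative; directional compactness; $p$-Laplacian; weighted Poincaré inequality.

**AMS 2020 Subject Classification.** 49J52; 49J53; 49K40; 35J92.

## 1 Introduction

Let $f$ be a proper lower semicontinuous convex function on a real Hilbert space, and let $(\bar x,\bar v)\in\operatorname{gph}\partial f$. There are two ways to measure the curvature of $f$ around this pair. The *modulus of uniform quadratic growth* $\operatorname{uqg}f(\bar x\mid\bar v)$ is the supremum of the levels $s$ for which
$$f(x')\ge f(x)+\langle v,x'-x\rangle+\tfrac s2\|x'-x\|^2\tag{1.1}$$
holds for all $x'$ near $\bar x$ and all $(x,v)\in\operatorname{gph}\partial f$ near $(\bar x,\bar v)$. The *strict second subderivative* $d_*^2f(\bar x\mid\bar v)(\xi)$ is the joint lower limit of the quotients
$$\Delta^2_\tau f(x\mid v)(\xi')=\frac2{\tau^2}\big[f(x+\tau\xi')-f(x)-\tau\langle v,\xi'\rangle\big]\tag{1.2}$$
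as $\tau\downarrow0$, $\xi'\to\xi$ and $(x,v)\to(\bar x,\bar v)$ in the graph, all in norm. The usual requirement $f(x)\to f(\bar x)$ is automatic for convex $f$.

Rockafellar [12] proved that in finite dimensions, even without convexity,
$$\operatorname{uqg}f(\bar x\mid\bar v)=\inf_{\|\xi\|=1}d_*^2f(\bar x\mid\bar v)(\xi).\tag{1.3}$$
A qualitative version is due to Hang and Sarabi [9]. Adly and Rockafellar [1] studied this *growth-subderivative formula* in Hilbert spaces, writing $d^2_{*,s}$ for our $d_*^2$. They showed that "$\le$" always holds, and that it can be strict for a specially constructed function on $\ell^2$. They restored equality under a condition of directional compactness, which they verified for an $L^1$-penalized Dirichlet energy through the compact embedding of $H_0^1$ into $L^2$.

These examples leave a question that seems not to have been raised. Is the formula safe for the standard elliptic energies once a compact embedding is available, or does it depend on the linearity of the Laplacian? The test case is
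$$E(u)=\frac1p\int_\Omega|\nabla u|^p\,dx\quad\text{on }L^2(\Omega),\qquad1<p<\infty,\tag{1.4}$$
with zero boundary values on a smooth bounded domain $\Omega\subset\mathbb R^d$. Its sublevel sets are compact exactly when $p>p_*:=2d/(d+2)$.

We prove that **the formula holds at every point of the subgradient graph if and only if $p_*\le p\le2$**. The endpoint $p_*$ is included for $d\ge3$, although the embedding is not compact there. Every $p>2$ is excluded, although the embedding is compact.

Outside this range, the left side of (1.3) is zero everywhere. The right side is zero on a residual set, but is positive at some points, and on a dense set when $d\ge2$. So, for $d\ge2$, the finite-dimensional test predicts uniform growth at a dense set of points while uniform growth occurs at none. For $p>2$ the cause is that a small change of the subgradient can make the state constant on a small ball. Directions supported in these balls have no curvature, but they have no strong limit when the balls shrink.

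Second-order epi-derivatives of integral functionals at a fixed base point were studied by Do [6] and Levy [10]. The quadratic form of the linearized $p$-Laplacian, with its weighted Poincaré inequalities and compact embeddings, has been investigated at positive solutions by Takáč [13], Fleckinger-Pellé and Takáč [8], Damascelli and Sciunzi [4], and Brasco and Lindgren [2]. The exponent $p_*$ also separates the cases in the compactness arguments of Figalli and Zhang [7]. In (1.3), the base point moves as well, and it ranges over the whole graph, including sign-changing states with arbitrary critical sets. Our Hölder estimate for $p\le2$ and our use of Picone's identity are standard devices from that literature. The control of moving base points for $p>2$ relies on an estimate of Cianchi and Maz'ya [3].

Section 2 collects the tools. Section 3 computes the strict second subderivative for $p\le2$ and proves the formula for $p_*\le p\le 2$. Section 4 treats $p<p_*$. For $p>2$, Section 5 shows that the modulus vanishes, and Section 6 finds the points of positive strict curvature. Section 7 assembles the classification.

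## 2 Basics

Throughout, $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded connected open set with $C^\infty$ boundary, and $1<p<\infty$. The norm and inner product of $L^2=L^2(\Omega)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The letters $c,C$ denote positive constants that may change from line to line.

Put $\Phi(a)=|a|^p/p$ and $W=W_0^{1,p}(\Omega)\cap L^2$. The function $E$ is given by (1.4) on $W$ and equals $\infty$ elsewhere. It is proper, convex and lower semicontinuous. A pair $(u,v)\in L^2\times L^2$ belongs to $\mathcal G:=\operatorname{gph}\partial E$ precisely when $u\in W$ and
$$\int_\Omega\sigma\cdot\nabla z=\langle v,z\rangle\quad\text{for all }z\in W,\qquad\sigma:=|\nabla u|^{p-2}\nabla u.\tag{2.1}$$
Thus $v=-\Delta_pu$. The graph $\mathcal G$ is a complete metric space. We set
$$m(u\mid v):=\inf_{\|\xi\|=1}d_*^2E(u\mid v)(\xi),\qquad\mathcal F:=\{(u,v)\in\mathcal G:\operatorname{uqg}E(u\mid v)<m(u\mid v)\},$$
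and call $\mathcal F$ the *failure set*.

Let $b(a,z)=\Phi(a+z)-\Phi(a)-\Phi'(a)\cdot z$. By (2.1),
$$\Delta_\tau^2E(u\mid v)(\xi)=\frac2{\tau^2}\int_\Omega b(\nabla u,\tau\nabla\xi)\qquad(\xi\in W),\tag{2.2}$$
and the quotient is $\infty$ for $\xi\notin W$. We use the standard bounds (see, for example, [5])
$$c(|a|+|z|)^{p-2}|z|^2\le b(a,z)\le C(|a|+|z|)^{p-2}|z|^2.\tag{2.3}$$

For $a\ne0$, let
$$H(a)=\Phi''(a)=|a|^{p-2}\Big(I+(p-2)\frac{a\otimes a}{|a|^2}\Big),\qquad h(a,z)=H(a)z\cdot z.$$
The eigenvalues of $H(a)$ lie between $|a|^{p-2}$ and $(p-1)|a|^{p-2}$, and $H(a)a=(p-1)\Phi'(a)$. For $p\ge2$, we extend $H$ and $h$ continuously to $a=0$. For $p<2$, we put $h(0,0)=0$ and $h(0,z)=\infty$ if $z\neq0$. Taylor's formula reads
$$\frac2{\tau^2}b(a,\tau z)=2\int_0^1(1-t)\,h(a+t\tau z,z)\,dt.\tag{2.4}$$

The following results are quoted. The last two are elementary when $d=1$.

**(R1)** [1, Propositions 3.2 and 3.3, Theorem 5.5]. The strict second subderivative is lower semicontinuous and positively homogeneous of degree two in $\xi$, and "$\le$" holds in (1.3). Equality holds under directional compactness. For a convex function, that condition follows from this property: whenever graph points converge to the base pair and $\tau_k\downarrow0$, every sequence of unit directions with bounded quotients is relatively compact.

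**(R2)** [11, Theorem 1]. Let $0\le\varepsilon\le1$ and $\Phi_\varepsilon(a)=(\varepsilon^2+|a|^2)^{p/2}/p$. A bounded weak solution $u\in W_0^{1,p}$ of $-\operatorname{div}\Phi_\varepsilon'(\nabla u)=v\in L^\infty$ belongs to $C^{1,\alpha}(\overline\Omega)$. The exponent and the norm are controlled by $p$, $\Omega$, $\|u\|_\infty$ and $\|v\|_\infty$. For $p>2$, the usual truncation argument bounds $\|u\|_\infty$ in terms of $\|v\|_\infty$, uniformly in $\varepsilon$.

**(R3)** [3]. If $p>2$ and $(u,v)\in\mathcal G$, then $\sigma\in H^1(\Omega;\mathbb R^d)$ and $\|\sigma\|_{H^1}\le C\|v\|$.

Convexity and (R1) give $0\le\operatorname{uqg}E\le m$. We also note that convergence in the graph controls the gradients.

**Lemma 2.1.** *If $u_k\to u$ in $L^2$ and $E(u_k)\to E(u)<\infty$, then $\nabla u_k\to\nabla u$ in $L^p$. This applies whenever $(u_k,v_k)\to(u,v)$ in $\mathcal G$.*

*Proof.* The gradients converge weakly in $L^p$ and their norms converge, so uniform convexity applies. On $\mathcal G$, one has $pE(u)=\langle v,u\rangle$. $\square$

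## 3 The singular case: a formula for the strict second subderivative

In this section $1<p\le2$. For $u\in W$, define
$$Q_u(\xi)=\int_\Omega h(\nabla u,\nabla\xi)\quad\text{if }\xi\in W,\qquad Q_u(\xi)=\infty\quad\text{otherwise}.$$

### 3.1 Directions with bounded quotients

Bounded quotients give a Sobolev bound on the directions. They also prevent concentration at the critical exponent.

**Lemma 3.1.** *Suppose that $u_k\to u$ in $L^2$, $E(u_k)\to E(u)<\infty$, and $\tau_k\downarrow0$. Let $v_k\in\partial E(u_k)$ and $\xi_k$ be bounded in $L^2$, with $\Delta^2_{\tau_k}E(u_k\mid v_k)(\xi_k)$ bounded. Then $(\xi_k)$ is bounded in $W_0^{1,p}$. If $p\ge p_*$, it is relatively compact in $L^2$.*

*Proof.* We have
$$E(u_k+\tau_k\xi_k)=E(u_k)+\tau_k\langle v_k,\xi_k\rangle+O(\tau_k^2)\to E(u).$$
Apply Lemma 2.1 to $u_k$ and to $u_k+\tau_k\xi_k$. It follows that $g_k:=|\nabla u_k|+\tau_k|\nabla\xi_k|$ converges to $|\nabla u|$ in $L^p$. By (2.2), (2.3) and Hölder's inequality, every measurable $D\subset\Omega$ satisfies
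$$\int_D|\nabla\xi_k|^p\le\Big(\int_\Omega g_k^{p-2}|\nabla\xi_k|^2\Big)^{p/2}\Big(\int_Dg_k^p\Big)^{1-p/2}\le C\Big(\int_Dg_k^p\Big)^{1-p/2}.\tag{3.1}$$
The last factor is omitted when $p=2$. Taking $D=\Omega$ proves boundedness. Rellich's theorem gives compactness for $p>p_*$.

Let $p=p_*$, so that $p<2$. Then (3.1) shows that $(|\nabla\xi_k|^p)$ is uniformly integrable. Since $|\{|\xi_k|>N\}|\le CN^{-2}$, Sobolev's inequality gives
$$\sup_k\|(|\xi_k|-N)^+\|\le C\sup_k\Big(\int_{\{|\xi_k|>N\}}|\nabla\xi_k|^p\Big)^{1/p}\longrightarrow0\quad\text{as }N\to\infty.$$
For fixed $N$, the truncations of $\xi_k$ at level $N$ are uniformly bounded and relatively compact in $L^p$. They are therefore relatively compact in $L^2$, and so is $(\xi_k)$. $\square$

The strict curvature can now be computed without any assumption on the critical set.

**Theorem 3.2.** *If $1<p\le2$, then $d_*^2E(u\mid v)=Q_u$ for every $(u,v)\in\mathcal G$.*

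*Proof.* Suppose that $Q_u(\xi)<\infty$. By (2.3), the integrands $2\tau^{-2}b(\nabla u,\tau\nabla\xi)$ are dominated by $Ch(\nabla u,\nabla\xi)$. They converge almost everywhere to $h(\nabla u,\nabla\xi)$. Keeping the base pair and the direction fixed gives $d_*^2E(u\mid v)(\xi)\le Q_u(\xi)$.

Conversely, consider an admissible sequence whose quotients converge to $L<\infty$. Lemma 3.1 shows that $\xi\in W$, that $\nabla\xi_k\rightharpoonup\nabla\xi$ in $L^p$, and that $\tau_k\nabla\xi_k\to0$ in $L^p$.

Put $K(a)=H(a)^{-1}$, extended continuously to $a=0$. Then $|K(a)|\le C|a|^{2-p}$, and
$$h(a,z)=\sup_{y\in\mathbb R^d}\{2y\cdot z-K(a)y\cdot y\}$$
for all $a,z$. Since $2-p\le p$, we have $K(\nabla u_k+t\tau_k\nabla\xi_k)\to K(\nabla u)$ in $L^1$, uniformly for $t\in[0,1]$. Hence (2.4) gives
$$L\ge\int_\Omega\big(2Y\cdot\nabla\xi-K(\nabla u)Y\cdot Y\big)\quad\text{for every }Y\in L^\infty(\Omega;\mathbb R^d).$$
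The supremum over $Y$ is $Q_u(\xi)$. $\square$

### 3.2 Equality for $p_*\le p\le2$

Combining the two results identifies the modulus.

**Theorem 3.3.** *Let $p>1$ and $p_*\le p\le2$. At every $(u,v)\in\mathcal G$, directional compactness holds and*
$$\operatorname{uqg}E(u\mid v)=m(u\mid v)=\inf_{\|\xi\|=1}Q_u(\xi)>0.$$
*If $u\ne0$ or $p=2$, the infimum is finite and attained, and is thus the lowest eigenvalue of the closed form $Q_u$. If $u=0$ and $p<2$, it equals $\infty$.*

*Proof.* The equalities follow from Lemma 3.1, (R1) and Theorem 3.2. Estimate (3.1) also holds with $g_k$ replaced by $|\nabla u|$, for directions on which $Q_u$ is bounded. Together with Sobolev's inequality, it gives
$$\|\xi\|^2\le C\|\nabla u\|_{L^p}^{2-p}Q_u(\xi)\qquad\text{when }Q_u(\xi)<\infty.$$
This proves positivity and the assertion for $u=0$.

The argument of Lemma 3.1 makes the sublevel sets of $Q_u$ relatively compact, and they are closed by (R1). Finally, $Q_u(u)=(p-1)\int|\nabla u|^p<\infty$, and $Q_u$ is the Dirichlet form when $p=2$. $\square$

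**Remark 3.4.** In the same range of $p$, the formula holds at every point of the subgradient graph of
$$E(u)+\beta\int_\Omega|u|+\frac12\int_\Omega qu^2-\langle g,u\rangle,\qquad\beta\ge0,\ q\in L^\infty,\ g\in L^2.$$
Indeed, the added terms are continuous and have locally bounded subgradients. Their quotients on unit directions are at least $-\|q\|_\infty$. Lemma 3.1 therefore still gives directional compactness. The case $p=2$ is [1, Proposition 6.5].

## 4 The subcritical case: failure by concentration

Let $1<p<p_*$, which forces $d\ge3$. Fix $x_0\in\Omega$ and a nonnegative $\psi\in C_c^\infty(\mathbb R^d)$ of unit $L^2$ norm. For $\varepsilon>0$ and large $k$, put
$$\psi_k(x)=\varepsilon k^{d/2}\psi(k(x-x_0)).$$
Then $\|\psi_k\|=\varepsilon$, $\psi_k\rightharpoonup0$ in $L^2$, and $\|\nabla\psi_k\|_{L^p}^p=Ck^{p(d+2)/2-d}\to0$. Thus every $(u,v)\in\mathcal G$ satisfies
$$\eta_k:=E(u+\psi_k)-E(u)-\langle v,\psi_k\rangle\longrightarrow0.\tag{4.1}$$

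These spikes destroy quadratic growth at every point. At a dense set of points, the strict second subderivative does not detect them.

**Theorem 4.1.** *If $1<p<p_*$, then $\operatorname{uqg}E\equiv0$ on $\mathcal G$. The failure set is dense and meager, and it contains every graph point with $u,v\in L^\infty$.*

*Proof.* Since $\varepsilon$ is arbitrary, (4.1) excludes every positive level in (1.1). Thus $\operatorname{uqg}E\equiv0$ and $\mathcal F=\{m>0\}$.

By Minty's theorem, $(u,v)\mapsto u+v$ is a homeomorphism of $\mathcal G$ onto $L^2$. If $|u+v|\le M$, testing (2.1) with $(u-M)^+$ and $(-u-M)^+$ gives $|u|\le M$. The graph points with $u,v\in L^\infty$ are therefore dense. At such a point, (R2) bounds $|\nabla u|$, so that $Q_u(\xi)\ge c\int|\nabla\xi|^2$. Theorem 3.2 and Poincaré's inequality give $m(u\mid v)>0$.

It remains to prove that $\mathcal F$ is meager. Let $O_n$ consist of the graph points for which some $t>0$ satisfies
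$$(p-1)\langle v,(u-t)^+\rangle<\tfrac1n\|(u-t)^+\|^2.$$
This set is open. The left side equals $Q_u((u-t)^+)$ by (2.1), so $m<1/n$ on $O_n$.

To see that $O_n$ is dense, take $(u,v)\in\mathcal G$ with $u$ bounded, and fix $t>\|u\|_\infty$. Choose $(u_k,v_k)\in\mathcal G$ with $u_k+v_k=u+v+\psi_k$, and put
$$r_k=u_k-u-\psi_k=v-v_k.$$
Add the subgradient inequalities
$$E(u_k)\ge E(u)+\langle v,u_k-u\rangle,\qquad E(u+\psi_k)\ge E(u_k)-\langle v_k,r_k\rangle.$$
This gives $\|r_k\|^2\le\eta_k\to0$, as in the Brøndsted–Rockafellar argument. Hence $v_k\to v$, and $(u_k,v_k)$ lies within $\varepsilon+o(1)$ of $(u,v)$.

The function $(u+\psi_k-t)^+-\psi_k$ is bounded by $2t$ and vanishes outside the support of $\psi_k$. Consequently $\|(u_k-t)^+-\psi_k\|\to0$. It follows that
$$\langle v_k,(u_k-t)^+\rangle\to0,\qquad\|(u_k-t)^+\|\to\varepsilon.$$
Thus $(u_k,v_k)\in O_n$ for large $k$. Since $\varepsilon$ is arbitrary, $O_n$ is dense. Finally, $\mathcal F$ is disjoint from $\bigcap_nO_n$. $\square$

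## 5 The degenerate case: uniform growth holds nowhere

From now on $p>2$. Each $v\in L^2$ determines a unique state $u=S(v)$ with $(u,v)\in\mathcal G$. The standard monotonicity inequality gives
$$\|S(v)-S(v')\|\le C\|v-v'\|^{1/(p-1)}.\tag{5.1}$$
Convergence in $\mathcal G$ is therefore equivalent to convergence of the subgradients. For $\psi\in C_c^\infty(\Omega)$, dominated convergence in (2.2) gives
$$d_*^2E(u\mid v)(\psi)\le\int_\Omega h(\nabla u,\nabla\psi).\tag{5.2}$$

### 5.1 Density of smooth states

Let $\mathcal C$ be the space of functions in $C^\infty(\overline\Omega)$ that vanish on $\partial\Omega$. For $u\in\mathcal C$, the function $\Delta_pu=\operatorname{tr}(H(\nabla u)D^2u)$ is continuous. It depends continuously on $u$ in the $C^2$ norm.

Solutions with smooth data need not be smooth. Nevertheless, smooth states are dense in the graph.

**Lemma 5.1.** *The set $\{-\Delta_pu:u\in\mathcal C\}$ is dense in $L^2$.*

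*Proof.* Fix $v\in C_c^\infty(\Omega)$. For $0<\varepsilon\le1$, let $u_\varepsilon\in W_0^{1,p}$ solve $-\operatorname{div}X=v$, where $X=\Phi_\varepsilon'(\nabla u_\varepsilon)$. By (R2), the gradients are uniformly bounded. Schauder theory gives $u_\varepsilon\in\mathcal C$. Put $w_\varepsilon=(\varepsilon^2+|\nabla u_\varepsilon|^2)^{(p-2)/2}$.

We use the classical Reilly-type integration by parts. Apply the divergence theorem to $X\Delta u_\varepsilon-D^2u_\varepsilon X$. On $\partial\Omega$, one has $X=w_\varepsilon(\partial_\nu u_\varepsilon)\nu$ and $\Delta u_\varepsilon-\partial_{\nu\nu}u_\varepsilon=\kappa\,\partial_\nu u_\varepsilon$, where $\kappa$ is the sum of the principal curvatures. Therefore
$$\int_\Omega\operatorname{tr}\big(\Phi_\varepsilon''(\nabla u_\varepsilon)(D^2u_\varepsilon)^2\big)=\int_\Omega\nabla v\cdot\nabla u_\varepsilon-\int_{\partial\Omega}\kappa\,w_\varepsilon(\partial_\nu u_\varepsilon)^2.$$
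The right side is bounded, and $\Phi_\varepsilon''(\nabla u_\varepsilon)\ge w_\varepsilon I$. Thus
$$\int_\Omega w_\varepsilon|D^2u_\varepsilon|^2\le C.\tag{5.3}$$

Consider the function
$$(\varepsilon,a)\longmapsto\frac{|\Phi_\varepsilon''(a)-H(a)|}{(\varepsilon^2+|a|^2)^{(p-2)/4}}.$$
It is positively homogeneous of degree $(p-2)/2>0$, so it extends continuously to the origin. It vanishes when $\varepsilon=0$. It therefore tends to zero as $\varepsilon\downarrow0$, uniformly for bounded $a$. Hence
$$|\Delta_pu_\varepsilon+v|=\big|\operatorname{tr}\big((H-\Phi_\varepsilon'')(\nabla u_\varepsilon)D^2u_\varepsilon\big)\big|\le o(1)\,w_\varepsilon^{1/2}|D^2u_\varepsilon|.$$
By (5.3), $-\Delta_pu_\varepsilon\to v$ in $L^2$. $\square$

### 5.2 Flattening a critical point

A smooth state can be made constant near a critical point at a small cost in $L^2$.

**Theorem 5.2.** *If $p>2$, then $\operatorname{uqg}E\equiv0$ on $\mathcal G$, and the failure set is meager.*

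*Proof.* Every $u\in\mathcal C$ has a critical point $x_0\in\Omega$. Choose a smooth function $\chi$ that vanishes on the unit ball and equals one outside the ball of radius two. For small $\delta$, put
$$u_\delta(x)=u(x_0)+\big(u(x)-u(x_0)\big)\chi\big((x-x_0)/\delta\big).\tag{5.4}$$
Since $u-u(x_0)=O(|x-x_0|^2)$ and $\nabla u=O(|x-x_0|)$, these functions are bounded in $C^2$. They agree with $u$ outside a ball of radius $2\delta$, so $\Delta_pu_\delta\to\Delta_pu$ in $L^2$. By Lemma 5.1, the graph points whose state is constant on some ball are dense. Call them *flat*.

At a flat point, take $\psi$ of unit norm supported in that ball. Then (5.2) gives $m=0$, and so $\operatorname{uqg}E=0$ there. A level that is admissible in (1.1) at one graph point is admissible at all nearby graph points. Density therefore excludes positive levels everywhere.

The right side of (5.2) is continuous on $\mathcal G$ by Lemma 2.1. Let $O_n$ be the set of graph points at which it is less than $1/n$ for some $\psi\in C_c^\infty(\Omega)$ of unit norm. This set is open and contains all flat points. On $\bigcap_nO_n$ one has $m=0$, so $\mathcal F$ is meager. $\square$

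## 6 The degenerate case: positive strict curvature

We keep $p>2$. To prove $m>0$, we must control all approaching graph points, including the flat ones.

### 6.1 A lower bound with moving base points

Suppose that $u\in C^1(\overline\Omega)$. Define
$$Z=\{x\in\overline\Omega:\nabla u(x)=0\},\qquad\mathcal D_u=\{\xi\in L^2:\varphi\xi\in H_0^1(\Omega)\text{ for all }\varphi\in C_c^\infty(\mathbb R^d\setminus Z)\}.$$
In this section,
$$Q_u(\xi)=\int_{\Omega\setminus Z}h(\nabla u,\nabla\xi)\quad\text{if }\xi\in\mathcal D_u,\qquad Q_u(\xi)=\infty\quad\text{otherwise}.$$
No continuity is imposed across $Z$. The truncation $T_N(s)=\max\{-N,\min\{s,N\}\}$ preserves $\mathcal D_u$ and does not increase $Q_u$.

**Proposition 6.1.** *Let $(u,v)\in\mathcal G$ with $u\in C^1(\overline\Omega)$. Then $d_*^2E(u\mid v)\ge Q_u$. If $Z$ has zero $H^1(\mathbb R^d)$ capacity, then equality holds and*
$$m(u\mid v)=\inf\{Q_u(\psi):\psi\in C_c^\infty(\Omega),\ \|\psi\|=1\}.\tag{6.1}$$

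*Proof.* Take an admissible sequence whose quotients converge to $L<\infty$, and put $\sigma_k=\Phi'(\nabla u_k)$. By (R3), $(\sigma_k)$ is bounded in $H^1$. By Lemma 2.1, we may assume that $\nabla u_k\to\nabla u$ and $\xi_k\to\xi$ almost everywhere.

Fix $N$ and $\varphi\in C_c^\infty(\mathbb R^d\setminus Z)$ with $0\le\varphi\le1$. Choose $\chi\in C_c^\infty(\mathbb R^d\setminus\{0\})$, with $0\le\chi\le1$, equal to one near the compact set $\sigma(\overline\Omega\cap\operatorname{supp}\varphi)$. Put $\chi_k=\chi(\sigma_k)$. On $\{\chi_k\ne0\}$, the vectors $\nabla u_k$ stay in a fixed compact subset of $\mathbb R^d\setminus\{0\}$. Thus (2.3) gives
$$\int_{\{\chi_k\ne0\}}|\nabla\xi_k|^2\le C.\tag{6.2}$$

The functions $y_k=\varphi\chi_kT_N(\xi_k)$ belong to $H_0^1$, and
$$\nabla y_k=\varphi\chi_k\nabla T_N(\xi_k)+\chi_kT_N(\xi_k)\nabla\varphi+\varphi T_N(\xi_k)(D\sigma_k)^{\top}\nabla\chi(\sigma_k).$$
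All three terms are bounded in $L^2$. The last tends weakly to zero, because $\varphi T_N(\xi_k)\nabla\chi(\sigma_k)$ is bounded and tends to zero almost everywhere. Since $y_k\to\varphi T_N(\xi)$ in $L^2$, we obtain
$$\varphi T_N(\xi)\in H_0^1,\qquad\varphi\chi_k\nabla T_N(\xi_k)\rightharpoonup\varphi\nabla T_N(\xi)\quad\text{in }L^2.\tag{6.3}$$

Let $G_k=\{\chi_k\ne0,\ |\nabla\xi_k|\le\tau_k^{-1/2}\}$. By (6.2), its complement in $\{\chi_k\ne0\}$ has measure $O(\tau_k)$. The matrices $\mathbf 1_{G_k}H(\nabla u_k)^{1/2}$ are therefore bounded and converge in measure to $H(\nabla u)^{1/2}$ on $\Omega\cap\operatorname{supp}\varphi$. With (6.3), this gives
$$\mathbf 1_{G_k}H(\nabla u_k)^{1/2}\varphi\chi_k\nabla T_N(\xi_k)\rightharpoonup\varphi H(\nabla u)^{1/2}\nabla T_N(\xi).$$
On $G_k$ we have $\tau_k|\nabla\xi_k|\le\tau_k^{1/2}$. Formula (2.4) then yields, uniformly on $G_k$,
$$2\tau_k^{-2}b(\nabla u_k,\tau_k\nabla\xi_k)\ge(1-o(1))\,h(\nabla u_k,\nabla\xi_k).$$
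Weak lower semicontinuity now gives
$$L\ge\int_\Omega\varphi^2h(\nabla u,\nabla T_N(\xi)).$$
In particular, $\varphi T_N(\xi)$ is bounded in $H_0^1$ independently of $N$, so $\xi\in\mathcal D_u$. Letting $N\to\infty$ and $\varphi\uparrow\mathbf 1_{\mathbb R^d\setminus Z}$ proves $L\ge Q_u(\xi)$.

Suppose now that $Z$ has zero capacity. There are $\varphi_j\in C_c^\infty(\mathbb R^d\setminus Z)$ with $0\le\varphi_j\le1$ and $\varphi_j\to1$ in $H^1(\Omega)$. Let $Q_u(\xi)<\infty$. In the norm $(\|\cdot\|^2+Q_u)^{1/2}$, we have $T_N(\xi)\to\xi$ as $N\to\infty$. Since $H(\nabla u)$ is bounded, we also have $\varphi_jT_N(\xi)\to T_N(\xi)$ as $j\to\infty$.

Each $\varphi_jT_N(\xi)$ lies in $H_0^1$, so $C_c^\infty(\Omega)$ is dense in the domain of $Q_u$ for this norm. Inequality (5.2) and lower semicontinuity give $d_*^2E(u\mid v)\le Q_u$, and (6.1) follows. $\square$

### 5pt An explicit gap

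For positive states, Picone's identity gives a lower bound without any condition on $Z$.

**Theorem 6.2.** *Let $p>2$ and $(u,v)\in\mathcal G$. Suppose that $v\in L^\infty$, $u>0$ in $\Omega$, and $v\ge\lambda u$ for some $\lambda>0$. Then $m(u\mid v)\ge(p-1)\lambda$. At the bounded positive solution of $-\Delta_pU=U$, $U\in W_0^{1,p}$, one has*
$$\operatorname{uqg}E(U\mid U)=0<p-1=m(U\mid U).\tag{6.4}$$

*Proof.* By (R2), $u\in C^1(\overline\Omega)$. In view of Proposition 6.1 and truncation, it suffices to bound $Q_u(\xi)$ for bounded $\xi\in\mathcal D_u$. For $\eta>0$, expand the inequality $h(\nabla u,\nabla\xi-\xi\nabla u/(u+\eta))\ge0$. This gives
$$h(\nabla u,\nabla\xi)\ge(p-1)\,\sigma\cdot\nabla\frac{\xi^2}{u+\eta}\quad\text{on }\Omega\setminus Z.$$

Let $\chi_\varepsilon=\min\{1,(|\sigma|/\varepsilon-1)^+\}$. This function belongs to $H^1$ by (R3) and vanishes near $Z$, so $\chi_\varepsilon\xi^2/(u+\eta)\in H_0^1$. Since $\sigma$ is bounded, (2.1) extends to test functions in $H_0^1$. Therefore
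$$\frac{Q_u(\xi)}{p-1}\ge\int_\Omega\frac{\chi_\varepsilon v\xi^2}{u+\eta}-\int_\Omega\frac{\xi^2}{u+\eta}\,\sigma\cdot\nabla\chi_\varepsilon.$$
The last integral is at most $C\int_{\{\varepsilon<|\sigma|<2\varepsilon\}}|D\sigma|$ in absolute value, and this tends to zero with $\varepsilon$. Moreover, $v=-\operatorname{div}\sigma$ vanishes almost everywhere on $\{\sigma=0\}$. Letting $\varepsilon\downarrow0$ and then $\eta\downarrow0$ gives
$$Q_u(\xi)\ge(p-1)\int_\Omega\frac vu\,\xi^2\ge(p-1)\lambda\|\xi\|^2.$$

We recall why $U$ exists. Minimize $E(u)-\int G(u)$, where $G(0)=0$ and $G'(s)=\min\{s^+,M\}$. Since $p>2$, the minimum is negative, so a minimizer $U$ is nonzero. The comparison principle gives $0\le U\le M^{1/(p-1)}\|S(1)\|_\infty$, which is at most $M$ for large $M$. Thus $-\Delta_pU=U$, and $U>0$ by the strong maximum principle [14].

The first part gives $m(U\mid U)\ge p-1$. By homogeneity,
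$$\Delta_\tau^2E(U\mid U)(U)\longrightarrow(p-1)\int_\Omega|\nabla U|^p=(p-1)\|U\|^2.$$
Together with Theorem 5.2, this proves (6.4). $\square$

### Density of the failure set

Smooth states are not sufficient here. At a nondegenerate critical point, the weight $|\nabla u|^{p-2}$ behaves like $|x|^{p-2}$ and supports no Poincaré inequality when $p>4$. We therefore sharpen the critical set, reversing the operation in (5.4).

**Lemma 6.3.** *Let $p>2$, $d\ge2$, and $\theta=(p-2)/(p-1)$. There is a dense set of $(u,v)\in\mathcal G$ with the following properties: $u\in C^1(\overline\Omega)$; the set $Z$ is a finite union of disjoint compact smooth submanifolds of codimension at least two; and*
$$|\nabla u|^{p-2}\ge c\operatorname{dist}(\cdot,Z)^\theta\quad\text{on }\Omega,\tag{6.5}$$
*where $c>0$ may depend on $u$.*

*Proof.* By Lemma 5.1, it suffices to approximate the graph point of a state $u\in\mathcal C$. Extend $u$ smoothly to $\mathbb R^d$.

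We first make its critical set nondegenerate. Add a small multiple of a function in $\mathcal C$ whose normal derivative is one. By Sard's theorem, we can arrange that $0$ is a regular value of $\partial_\nu u$ on $\partial\Omega$. Then $Z_\partial=Z\cap\partial\Omega$ is empty or is a compact submanifold of codimension two in $\mathbb R^d$.

At a point of $Z_\partial$, its normal plane is spanned by $\nu$ and a unit vector $e$ tangent to $\partial\Omega$. There,
$$D^2u(e,e)=0,\qquad D^2u(e,\nu)=\partial_e(\partial_\nu u)\ne0.$$
The Hessian is thus invertible on that plane. It follows that $|\nabla u|\ge c\operatorname{dist}(\cdot,Z_\partial)$ near $Z_\partial$, so the interior critical points form a compact subset of $\Omega$.

Next add a small generic linear function, multiplied by a cutoff in $C_c^\infty(\Omega)$ that equals one near this compact set. By Sard's theorem, all interior critical points become nondegenerate, and hence finite in number. Both modifications can be made arbitrarily small in $C^2$.

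Near $Z$, let $\pi$ be the nearest-point projection onto $Z$. Put
$$y=x-\pi(x),\qquad r=|y|,\qquad\gamma=u(\pi(x)).$$
The function $\gamma$ is locally constant and is zero near $Z_\partial$. Taylor's formula gives
$$cr\le|\nabla u|\le Cr,\qquad|u-\gamma|\le Cr^2,\qquad y\cdot\nabla u=2(u-\gamma)+O(r^3).\tag{6.6}$$

Choose a smooth $\vartheta:(0,\infty)\to[0,\theta]$ equal to $\theta$ on $(0,1]$ and to zero on $[2,\infty)$. Define
$$g_\delta(r)=\exp\int_{r/\delta}^\infty\vartheta(t)\frac{dt}t.$$
Then $g_\delta=1$ for $r\ge2\delta$, and $g_\delta$ is comparable to $(\delta/r)^\theta$ for $r<2\delta$. For small $\delta$, set
$$u_\delta=\gamma+(u-\gamma)g_\delta(r)\quad\text{where }0<r<2\delta,$$
and $u_\delta=u$ elsewhere. This preserves the boundary condition.

For $0<r<2\delta$, we have $\nabla u_\delta=g_\delta V$, where
$$V=\nabla u-\vartheta(r/\delta)(u-\gamma)\,y/r^2.$$
By (6.6), $y\cdot V=(2-\vartheta)(u-\gamma)+O(r^3)$. Since $\vartheta<1$, this implies $|u-\gamma|\le r|V|+Cr^3$. Consequently,
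$$cr\le|\nabla u|\le|V|+|u-\gamma|/r\le2|V|+Cr^2.$$
For small $\delta$, then, $|V|$ is comparable to $r$, and $|\nabla u_\delta|$ is comparable to $\delta^\theta r^{1/(p-1)}$. Thus $u_\delta\in C^1(\overline\Omega)$, its critical set is $Z$, and it satisfies (6.5).

Finally, $|g_\delta'|\le g_\delta/r$, $|g_\delta''|\le Cg_\delta/r^2$ and $|D^2r|\le C/r$. These bounds and (6.6) give $|D^2u_\delta|\le Cg_\delta$. Hence
$$|D(\Phi'(\nabla u_\delta))|\le Cg_\delta^{p-1}r^{p-2}\le C\delta^{p-2}\quad\text{where }0<r<2\delta.$$
The field $\Phi'(\nabla u_\delta)$ is $O(r)$ near $Z$, so its distributional divergence has no part supported on $Z$. It follows that $\Delta_pu_\delta\to\Delta_pu$ in $L^2$. $\square$

The exponent in (6.5) is less than one for every $p>2$, which is enough for a Poincaré inequality.

**Theorem 6.4.** *If $p>2$ and $d\ge2$, then the failure set is dense in $\mathcal G$.*

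*Proof.* Take a point supplied by Lemma 6.3, and put $r=\operatorname{dist}(\cdot,Z)$. We first note that
$$\int_\Omega r^{-\theta}y^2\le C\|y\|_{H^1(\Omega)}^2\qquad\text{for all }y\in H^1(\Omega).\tag{6.7}$$
Indeed, extend $y$ to $\mathbb R^d$ and choose local coordinates in which $Z\subset\{x_1=0\}$. Then $r\ge c|x_1|$. On each segment in the $x_1$ direction, use the integrability of $|x_1|^{-\theta}$ and the one-dimensional embedding $H^1\subset L^\infty$. Integration in the other variables gives (6.7).

For $\psi\in C_c^\infty(\Omega)$, solve $-\Delta z=\psi$ in $H_0^1$. Then $\|z\|_{H^2}\le C\|\psi\|$. By (6.5) and (6.7),
$$\|\psi\|^2=\int_\Omega\nabla z\cdot\nabla\psi\le\Big(\int_\Omega r^{-\theta}|\nabla z|^2\Big)^{1/2}\Big(\int_\Omega r^\theta|\nabla\psi|^2\Big)^{1/2}\le C\|\psi\|\,Q_u(\psi)^{1/2}.$$
Compact submanifolds of codimension at least two have zero capacity. Formula (6.1) therefore gives $m(u\mid v)>0$, whereas the modulus is zero by Theorem 5.2. $\square$

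**Remark 6.5.** The restriction $d\ge2$ is necessary. Let $d=1$, and suppose that $u'$ has signs $+,-,+$ at three successive points. This is an open condition on $\mathcal G$, since graph convergence implies uniform convergence of $\sigma$.

Approximate $u$ by smooth states using Lemma 5.1, and apply (5.4) at a critical point between each pair of successive points. This gives graph points $(u_k,v_k)\to(u,v)$ with two flat intervals. Along a subsequence, these intervals shrink to distinct points $a<a'$. Choose smooth $\xi_k\to\mathbf 1_{(a,a')}$ in $L^2$ that vary only inside the flat intervals. Their quotients equal
$$\frac2p\,\tau_k^{p-2}\int|\xi_k'|^p,$$
which tends to zero if $\tau_k$ decreases fast enough. Thus $m=0$ on a nonempty open subset of $\mathcal G$.

The two sides of the formula reflect different regularity properties of the inverse $p$-Laplacian.

**Corollary 6.6.** *Let $p>2$. The map $S:L^2\to L^2$ is not Hölder continuous with any exponent greater than $1/(p-1)$ on any nonempty open set. If $d\ge2$, there is nevertheless a dense set of $v$ such that*
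$$\|S(v')-S(v)\|\le C_v\|v'-v\|\qquad\text{for all }v'\in L^2.$$

*Proof.* At a flat point, take a nonzero smooth $\psi$ supported in a ball on which $u$ is constant. Then $S(v-t^{p-1}\Delta_p\psi)=u+t\psi$ for $t>0$. Flat points are dense, which proves the first assertion.

At the points used in Theorem 6.4, (2.3) gives
$$E(u+z)-E(u)-\langle v,z\rangle\ge cQ_u(z)\ge c'\|z\|^2\qquad(z\in W).$$
Take $z=S(v')-u$ and add the subgradient inequality at $(S(v'),v')$. This gives $c'\|z\|^2\le\langle v'-v,z\rangle$, and the second assertion follows. $\square$

## 7 Conclusion and perspectives

Theorems 3.3, 4.1, 5.2, 6.2 and 6.4, together with Remark 6.5, give the following classification.

**Theorem 7.1.** *Let $\Omega\subset\mathbb R^d$ be a smooth bounded domain, and let $1<p<\infty$. The $p$-Dirichlet energy on $L^2(\Omega)$, with zero boundary values, satisfies the growth-subderivative formula at every point of its subgradient graph if and only if*
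$$\frac{2d}{d+2}\le p\le2.$$
*In this range, its modulus of uniform quadratic growth is positive everywhere. Outside this range, the modulus is zero everywhere and the failure set is nonempty and meager. That set is then dense if and only if $d\ge2$.*

The formula therefore fails for a classical convex energy with compact sublevel sets. For $p>2$, compactness is lost among the directions, because the curvature of the integrand vanishes at a single gradient value.

Two questions remain for $p>2$. The first is to compute $d_*^2E$ at arbitrary graph points. Proposition 6.1 does this only for $C^1$ states whose critical set has zero capacity, and Remark 6.5 shows that larger critical sets can allow discontinuous directions. The second is whether, for $d\ge2$, the meager failure set has full measure for natural Gaussian distributions of the subgradient.
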